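\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\co}{\operatorname{co}}

\title[An Exchange Proof for POD-Greedy Algorithms]{A Short Exchange Proof of the Entropy Estimate for POD-Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we give a short proof of the estimate of Li and Wang that bounds the error of the weak POD-Greedy method in a Hilbert space by entropy numbers. The proof exchanges POD modes for snapshots in a determinant and needs neither auxiliary vectors nor a triangular representation of the algorithm. With two or more modes per iteration, it gives the original constant or a smaller one. With one mode, the final time $T$ in the constant becomes $T+\tau$, where $\tau$ is the time step. The original argument requires the same correction, and an example with two time levels shows that the estimate can fail without it. The exchange also yields the error bound for the EIM-POD-Greedy method.
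\end{abstract}

\maketitle

\noindent\textbf{Keywords:} reduced basis method, POD-Greedy method, entropy number, determinant, exchange argument

\vspace{0.5em}\noindent\textbf{MSC codes:} 41A46, 41A65, 65D15

\section{Introduction}
The POD-Greedy method \cite{HO} builds reduced bases for parametric evolution equations. Each iteration picks a trajectory that is poorly approximated by the current subspace, applies the Proper Orthogonal Decomposition (POD) to its residual, and adds the first $m$ modes to the basis. These modes are in general not snapshots of any solution. The main task in a convergence proof is therefore to relate them to the solution manifold.

For stationary problems, the work \cite{BCD} compared greedy errors with Kolmogorov widths by encoding the algorithm in a lower triangular matrix. This approach was extended to the POD-Greedy method in \cite{H} and to a batch variant in \cite{RUV}. Li and Siegel \cite{LS} used a volume comparison to bound greedy errors directly by entropy numbers. Combining the two techniques, Li and Wang \cite[Theorem 3.2]{LW} obtained an entropy estimate for the weak POD-Greedy method with variable thresholds and multiple modes. Their proof attaches an auxiliary combination of snapshots to each mode, derives a block triangular system for these combinations, and rescales them into the convex hull of the snapshots. It then computes their Gram--Schmidt heights and estimates the scaling factors. We know of no other proof of their theorem.

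We shall replace this construction by one lemma: in a determinant, the most recent modes can be exchanged for actual snapshots at a controlled loss. Running backwards through the iterations produces snapshots with a large determinant, and the volume comparison finishes the proof. The exchange handles the $m$ modes of an iteration together, which saves a factor of order $\sqrt m$ in the constant. It also applies when the residual comes from a nonorthogonal projection, as in the Empirical Interpolation Method (EIM) \cite{BMNP}.

Two short steps are shared with \cite{LW} and are reproved here: the volume comparison of \cite[Lemma 2.1]{LS} and the trace bound for the leading POD eigenvalue. The identity behind our lemma is a form of the Cauchy--Binet formula, as used in volume sampling \cite{DRVW}. Column exchanges in determinants are familiar from rank-revealing factorizations \cite{GE}.

The constant in \cite[Theorem 3.2]{LW} needs a small correction. In \cite[(3.3)]{LW}, the sum of $J+1$ time weights $\tau=T/J$ is evaluated as $T$ instead of $T+\tau$. Thus that argument proves the estimate with the factor $\sqrt{(J+1)(T+\tau)}$, while the printed factor is $\sqrt{(J+1)T}$. Our theorem implies the corrected estimate for every $m$ and the printed one for every $m\geq2$. For $m=J=1$ we show that the printed estimate is false. We do not decide whether it holds for $m=1$ and $J\geq2$.

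Section \ref{sec:method} recalls the algorithm and proves the exchange lemma. Section \ref{sec:entropy} deduces the convergence estimate and then discusses the sharpness of its constant. Section \ref{sec:EIM} treats the EIM-POD-Greedy method.

\section{Weak POD-Greedy Method}\label{sec:method}
We work in a real Hilbert space $V$. Fix $T>0$ and an integer $J\geq1$, and put $\tau:=T/J$. A trajectory is an element $v=(v^0,\ldots,v^J)$ of $V_T:=V^{J+1}$, with norm
\[
\|v\|_{V_T}^2:=\tau\sum_{j=0}^J\|v^j\|^2.
\]
Its components are called snapshots. Operators on $V$, such as the orthogonal projection $P_W$ onto a subspace $W$, act on trajectories componentwise. Let $\mathcal M_T\subset V_T$ be compact, and let
\[
\mathcal M:=\{v^j: v\in\mathcal M_T,\ 0\leq j\leq J\}.
\]

\subsection{POD-Greedy Method}
The correlation operator $C_vy:=\tau\sum_{j=0}^J\langle v^j,y\rangle v^j$ of a nonzero trajectory $v$ is symmetric and positive semidefinite. It has at most $J+1$ positive eigenvalues $\lambda^1\geq\lambda^2\geq\cdots$. Corresponding orthonormal eigenvectors $f^1,f^2,\ldots$ are the POD modes of $v$, and they lie in the span of its snapshots. For every bounded linear functional $\phi=\langle\cdot,y\rangle$, the spectral decomposition gives
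\begin{equation}\label{eq:POD}
\tau\sum_{j=0}^J\phi(v^j)^2=\langle C_vy,y\rangle=\sum_k\lambda^k\phi(f^k)^2.
\end{equation}
Taking the trace of $C_v$ gives
\begin{equation}\label{eq:trace}
\|v\|_{V_T}^2=\sum_k\lambda^k\leq(J+1)\lambda^1.
\end{equation}

Algorithm \ref{alg} is the method studied in \cite{LW}. Its errors
\[
\sigma_i:=\sup_{u\in\mathcal M_T}\|u-P_{V_{i-1}}u\|_{V_T}
\]
form a non-increasing sequence.

\begin{algorithm}[ht]
\caption{Weak POD-Greedy Method}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} an integer $m\geq1$ and thresholds $\gamma_i\in(0,1]$; set $V_0:=\{0\}$.
\For{$i=1,2,\ldots$}
\State pick $u_i\in\mathcal M_T$ such that $r_i:=u_i-P_{V_{i-1}}u_i$ satisfies $\|r_i\|_{V_T}\geq\gamma_i\sigma_i$;
\State let $\lambda_i^k$ and $f_i^k$ be the POD eigenvalues and modes of $r_i$;
\State put $V_i:=V_{i-1}+\operatorname{span}\{f_i^1,\ldots,f_i^m\}$ and $\theta_i:=\lambda_i^m/\lambda_i^1$.
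\EndFor
\end{algorithmic}
\end{algorithm}

From now on we fix $n\geq1$, write $N:=mn$, and assume that $\lambda_i^m>0$ for all $i\leq n$, so that $m\leq J+1$. This loses nothing: otherwise either some $r_i$ vanishes and $\sigma_n=0$, or some $\theta_i$ vanishes and the estimate below is void. The snapshots of $r_i$ are orthogonal to $V_{i-1}$, so the list of modes
\[
X_n:=(f_1^1,\ldots,f_1^m,\ \ldots,\ f_n^1,\ldots,f_n^m)
\]
is an orthonormal basis of $V_n$.

\subsection{Exchange Property of the POD-Greedy Method}
For a list $X=(x_1,\ldots,x_N)$ of vectors in $V$, let $D(X)$ be the determinant of $P_{V_n}x_1,\ldots,P_{V_n}x_N$ in a fixed orthonormal basis of $V_n$. We also set
\[
T_m:=\tau\binom{J+1}{m}^{\frac1m}.
\]

\begin{lemma}\label{lem:exchange}
Let $1\leq i\leq n$, and let the first $mi$ entries of $X$ agree with those of $X_n$. Then $f_i^1,\ldots,f_i^m$ can be replaced by $m$ snapshots of $u_i$ so that the new list $X'$ satisfies
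\[
D(X')^2\geq(\lambda_i^m/T_m)^m\,D(X)^2.
\]
\end{lemma}
\begin{proof}
Let $\omega(z_1,\ldots,z_m)$ be the value of $D$ when $z_1,\ldots,z_m$ take the places of $f_i^1,\ldots,f_i^m$ in $X$. The preceding entries span $V_{i-1}$, which contains $u_i^j-r_i^j$, so $\omega$ does not distinguish $u_i^j$ from $r_i^j$. Applying \eqref{eq:POD} with $v=r_i$ to each argument in turn, we get
\[
\tau^m\sum_{j_1,\ldots,j_m}\omega(u_i^{j_1},\ldots,u_i^{j_m})^2
=\sum_{k_1,\ldots,k_m}\lambda_i^{k_1}\cdots\lambda_i^{k_m}\,\omega(f_i^{k_1},\ldots,f_i^{k_m})^2.
\]
On the right, the permutations of $(1,\ldots,m)$ contribute at least $m!\,(\lambda_i^m)^mD(X)^2$. On the left, only the $m!\binom{J+1}{m}$ terms with distinct indices can be nonzero. The largest of them gives $X'$.
\end{proof}

\section{Entropy-Based Convergence Estimate}\label{sec:entropy}
Write $\co(\mathcal M)$ for the closed convex hull of $\mathcal M\cup(-\mathcal M)$. The entropy number $\varepsilon_N(K)$ is the infimum of the radii $\varepsilon$ for which $2^N$ balls of radius $\varepsilon$ cover $K$. The volume of the Euclidean unit ball of $\mathbb R^N$ is denoted by $S_N$.

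\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
If $\lambda_i^m>0$ for $1\leq i\leq n$, then Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\sigma_n\leq\Big(\prod_{i=1}^n\gamma_i\sqrt{\theta_i}\Big)^{-\frac1n}\sqrt{(J+1)T_m}\,\big((mn)!\,S_{mn}\big)^{\frac1{mn}}\varepsilon_{mn}(\co(\mathcal M)).
\end{equation}
Here $T_1=T+\tau$, and $T_m\leq T$ for $m\geq2$.
\end{theorem}
\begin{proof}
Start from $X_n$ and apply Lemma \ref{lem:exchange} for $i=n,n-1,\ldots,1$. This produces a list $X_0=(x_1,\ldots,x_N)$ of elements of $\mathcal M$ with
\[
|D(X_0)|\geq|D(X_n)|\prod_{i=1}^n(\lambda_i^m/T_m)^{\frac m2}.
\]
The convex hull of the points $\pm P_{V_n}x_l$ has volume $2^N|D(X_0)|/N!$ and lies in $P_{V_n}\co(\mathcal M)$. For any $\varepsilon>\varepsilon_N(\co(\mathcal M))$ it is therefore covered by $2^N$ balls of radius $\varepsilon$ in $V_n$, so $|D(X_0)|\leq N!\,S_N\varepsilon^N$. Hence
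\begin{equation}\label{eq:product}
|D(X_n)|^{\frac1N}\Big(\prod_{i=1}^n\lambda_i^m\Big)^{\frac1{2n}}\leq\sqrt{T_m}\,(N!\,S_N)^{\frac1N}\varepsilon_N(\co(\mathcal M)).
\end{equation}
Now $|D(X_n)|=1$, and \eqref{eq:trace} together with $\|r_i\|_{V_T}\geq\gamma_i\sigma_n$ gives $\lambda_i^m=\theta_i\lambda_i^1\geq\theta_i\gamma_i^2\sigma_n^2/(J+1)$. This proves \eqref{eq:main}. Finally, for $m\geq2$ we have $\binom{J+1}{m}\leq\frac{J+1}{2}J^{m-1}\leq J^m$, that is, $T_m\leq T$.
\end{proof}

The next consequence is \cite[Corollary 3.3]{LW} with an explicit constant that does not depend on $m$.

\begin{corollary}\label{cor}
Under the assumption of Theorem \ref{thm:main},
\[
\sigma_n\leq2(J+1)\sqrt{{\rm e}\tau}\,\Big(\prod_{i=1}^n\gamma_i\sqrt{\theta_i}\Big)^{-\frac1n}\sqrt n\,\varepsilon_{mn}(\co(\mathcal M)).
\]
\end{corollary}
\begin{proof}
The Euclidean unit ball of $\mathbb R^N$ lies in the $\ell^1$ ball of radius $\sqrt N$, so $N!\,S_N\leq(2\sqrt N)^N$. Also $T_m\leq{\rm e}\tau(J+1)/m$, because $m!\geq(m/{\rm e})^m$. Thus
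\begin{equation}\label{eq:constant}
\sqrt{(J+1)T_m}\,(N!\,S_N)^{\frac1N}\leq2(J+1)\sqrt{{\rm e}\tau n},
\end{equation}
which we insert into \eqref{eq:main}.
\end{proof}

\subsection{Sharpness of the Constant}
This subsection is not needed for the convergence estimates. It shows that for $m=1$ the constant in \eqref{eq:main} cannot be divided by $\sqrt2$. When $J=1$ we have $T_1=2T$, so $T_1$ cannot in general be replaced by $T$.

We need a covering of the $\ell^1$ unit ball $B_1^n\subset\mathbb R^n$ with explicit constants. Its proof is the random coding argument of rate distortion theory (see \cite[Chapter 10]{CT}, and \cite{Cov} for a recent use in covering $\ell^p$ balls).

\begin{lemma}\label{lem:cover}
For all sufficiently large $n$, the set $B_1^n$ is covered by at most ${\rm e}^{0.69n}$ Euclidean balls of radius $\sqrt{0.845/n}$.
\end{lemma}
\begin{proof}
Consider the probability distribution $q(y):=(5/7)^n6^{-\|y\|_1}$ on $\mathbb Z^n$. We first show that for large $n$ and all $x\in B_1^n$,
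\begin{equation}\label{eq:hit}
q\big(\{y:\operatorname{dist}(x,\mathbb Ry)^2\leq0.84/n\}\big)\geq{\rm e}^{-0.685n}/200.
\end{equation}
We may assume $x\neq0$. For $\kappa>0$, let $p_l$ be the fractional part of $\kappa|x_l|$. The function $\kappa^{-2}\sum_lp_l(1-p_l)$ is continuous in $\kappa$, tends to $\infty$ as $\kappa\to0$, and tends to $0$ as $\kappa\to\infty$. Choose $\kappa$ so that it equals $5/(6n)$. Round the coordinates of $\kappa x$ independently up or down to integers $Y_l$ with $\mathbb EY_l=\kappa x_l$, and let $\nu$ be the law of $Y$. Then
\[
\mathbb E\|Y\|_1\leq\kappa,\qquad\mathbb E\|Y/\kappa-x\|_2^2=\frac5{6n}.
\]
With $z=2p-1$, the binary entropy obeys the known bound
\[
H(p)=\ln2-\sum_{k\geq1}\frac{z^{2k}}{2k(2k-1)}\geq(1-z^2)\ln2=4p(1-p)\ln2.
\]
Hence the random variable $L:=\ln(\nu(Y)/q(Y))$ satisfies
\begin{align*}
\mathbb EL&=n\ln\frac75+\mathbb E\|Y\|_1\ln6-\sum_lH(p_l)\\
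&\leq n\ln\frac75+\kappa\ln6-\frac{10\ln2}{3n}\kappa^2
\leq n\Big(\ln\frac75+\frac{3(\ln6)^2}{40\ln2}\Big)<0.684n.
\end{align*}
Moreover, $L$ is a sum of $n$ independent terms whose variances are bounded by an absolute constant, since $p(\ln p)^2$ is bounded on $(0,1]$ and $\operatorname{Var}|Y_l|\leq1/4$. By Chebyshev's inequality, $L\leq0.685n$ with probability $1-O(1/n)$, uniformly in $x$. By Markov's inequality, $\|Y/\kappa-x\|_2^2\leq0.84/n$ with probability at least $1/126$. For large $n$, the values of $Y$ satisfying both conditions thus have $\nu$-measure at least $1/200$. On these values $q\geq{\rm e}^{-0.685n}\nu$, which proves \eqref{eq:hit}.

Now draw $\lceil{\rm e}^{0.686n}\rceil$ independent vectors $y$ from $q$, and let $G:=B_1^n\cap n^{-2}\mathbb Z^n$. The probability that some point of $G$ is farther than $\sqrt{0.84/n}$ from all the spaces $\mathbb Ry$ is at most
\[
(2n^2+1)^n\exp(-{\rm e}^{0.001n}/200),
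\]
which is less than $1$ for large $n$. Fix a draw for which there is no such point. The projections of $G$ onto $\mathbb Ry$ have norm at most $1$, so they lie within $1/n$ of a set of at most $2n+1$ points. Also, rounding towards zero shows that each point of $B_1^n$ is within $1/n$ of $G$. Thus $(2n+1)\lceil{\rm e}^{0.686n}\rceil$ balls of radius $\sqrt{0.84/n}+2/n$ cover $B_1^n$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:sharp}
Fix $J\geq1$. For every sufficiently large $n$ there is a finite set $\mathcal M_T$ of trajectories in $V=\mathbb R^n\times\mathbb R^J$ for which Algorithm \ref{alg} with $m=1$ and $\gamma_i\equiv1$ satisfies
\[
\sigma_n>\sqrt{(J+1)T_1/2}\;(n!\,S_n)^{\frac1n}\varepsilon_n(\co(\mathcal M)).
\]
\end{proposition}
\begin{proof}
Let $g_0,\ldots,g_J\in\mathbb R^J$ be the vertices of a regular simplex centered at the origin with $\|g_j\|^2=0.99J$, so that $\sum_jg_jg_j^\top=0.99(J+1)I$. Let $\mathcal M_T$ consist of the $n$ trajectories $u_i^j:=(e_i,g_j)$, where $e_1,\ldots,e_n$ is the standard basis of $\mathbb R^n$. Then
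\[
C_{u_i}=T_1\big(e_ie_i^\top\oplus0.99I\big),
\]
so the leading mode of $u_i$ is $\pm(e_i,0)$. This mode is orthogonal to the snapshots of all other trajectories. The algorithm therefore selects each trajectory once in its first $n$ iterations, and
\[
\sigma_n^2=T_1(1+0.99J)>0.99(J+1)T_1.
\]

The set $\co(\mathcal M)$ lies in the product of $B_1^n$ and the ball of radius $\sqrt J$ in $\mathbb R^J$. The latter is covered by $O(n^J)$ balls of radius $1/n$. Since $0.69<\ln2$, Lemma \ref{lem:cover} gives $\varepsilon_n(\co(\mathcal M))^2\leq0.85/n$ for large $n$. By Stirling's formula, $(n!\,S_n)^{2/n}/n\to2\pi/{\rm e}$. As $0.85\cdot2\pi/{\rm e}<1.97$, we obtain
\[
\tfrac12(n!\,S_n)^{\frac2n}\varepsilon_n(\co(\mathcal M))^2<0.99
\]
for large $n$, which proves the claim.
\end{proof}

\section{EIM-POD-Greedy Method}\label{sec:EIM}
The EIM-POD-Greedy method \cite[Algorithm 4.1]{LW} approximates a compact family $\mathcal F_T\subset V_T$, with snapshot set $\mathcal F$, by interpolation. It starts from $V_0=\{0\}$ and $\Pi_0=0$. At the $i$-th iteration it picks $u_i\in\mathcal F_T$ whose residual $r_i:=u_i-\Pi_{i-1}u_i$ satisfies
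\[
\|r_i\|_{V_T}=\hat\sigma_i:=\sup_{u\in\mathcal F_T}\|u-\Pi_{i-1}u\|_{V_T}.
\]
It then defines $\lambda_i^k$, $f_i^k$, $\theta_i$ and $V_i$ from $r_i$ as in Algorithm \ref{alg}, and constructs an interpolation operator $\Pi_i$. We use only that $\Pi_i$ is a linear projection of $\operatorname{span}\mathcal F$ onto $V_i$, and we denote its norm by $\Lambda_i$.

The modes of an interpolation residual may differ from those of the orthogonal residual, and they need not be orthogonal to $V_{i-1}$. The exchange is unaffected by this, and gives \cite[Theorem 4.1]{LW} with a constant independent of $m$.

\begin{theorem}\label{thm:EIM}
If $\lambda_i^m>0$ and $\Lambda_{i-1}<\infty$ for $1\leq i\leq n$, then
\[
\hat\sigma_n\leq2(J+1)\sqrt{{\rm e}\tau}\,(1+\Lambda_{n-1})\Big(\prod_{i=1}^n\frac{1+\Lambda_{i-1}}{\sqrt{\theta_i}}\Big)^{\frac1n}\sqrt n\,\varepsilon_{mn}(\co(\mathcal F)).
\]
\end{theorem}
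\begin{proof}
Since $I-\Pi_{i-1}$ vanishes on $V_{i-1}$, every $w\in\operatorname{span}\mathcal F$ satisfies
\begin{equation}\label{eq:lebesgue}
\|w-\Pi_{i-1}w\|\leq(1+\Lambda_{i-1})\operatorname{dist}(w,V_{i-1}).
\end{equation}
Any $w=f_i^k-\sum_{s<k}c_sf_i^s$ has norm at least $1$ and is a combination of snapshots of $r_i$, so $\Pi_{i-1}w=0$. By \eqref{eq:lebesgue}, the distance from $f_i^k$ to the span of the preceding entries of $X_n$ is at least $(1+\Lambda_{i-1})^{-1}$. Thus $X_n$ is a basis of $V_n$, and
\[
|D(X_n)|\geq\prod_{i=1}^n(1+\Lambda_{i-1})^{-m}.
\]
For $i\leq n$, the inclusion $V_{i-1}\subset V_{n-1}$ and \eqref{eq:lebesgue} give $\hat\sigma_n\leq(1+\Lambda_{n-1})\hat\sigma_i$. Hence, by \eqref{eq:trace},
\[
\lambda_i^m\geq\frac{\theta_i\hat\sigma_n^2}{(J+1)(1+\Lambda_{n-1})^2}.
\]
We still have $u_i^j-r_i^j\in V_{i-1}$, so the proofs of Lemma \ref{lem:exchange} and \eqref{eq:product} apply with $\mathcal F$ in place of $\mathcal M$. Inserting the last two bounds into \eqref{eq:product} and using \eqref{eq:constant} proves the theorem.
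\end{proof}

\end{document}
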